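# The Price of a Whole Trajectory: Exact and Optimal Poisson Midpoints for Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson Midpoint Method of Kandasamy and Nagaraj imitates many small steps of Langevin Monte Carlo (LMC) while evaluating the drift at only a few of them. We ask how many evaluations are needed to generate the joint law of all $N$ iterates, with no error at all. For overdamped LMC we determine this number up to universal constants, for every concave modulus of continuity of the drift. Over unit time in dimension $d$, and for large $N$, it is $\sqrt{dN}$ for bounded drifts, $d\log(N/d)$ for Lipschitz drifts, and $d$ for Lipschitz gradients. For underdamped LMC on well-conditioned potentials it is $d^{2/3}$. If a small total variation error is allowed, the last two costs fall to $d^{1/2}$ and $d^{1/3}$, up to logarithms, and both exponents are optimal. The algorithms place Poisson midpoints on all dyadic scales and use them to accept or reject a cheap interpolation. The lower bounds hold for arbitrary randomized, adaptive algorithms.

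## 1 Introduction

Langevin samplers and diffusion models spend almost all of their computation on evaluating a drift, which is a gradient or a neural network. The Euler–Maruyama scheme makes one evaluation per step, so a smaller step-size costs proportionally more.

Kandasamy and Nagaraj [KN24] separated these two quantities. Their Poisson Midpoint Method freezes the drift over a block of $K$ steps and corrects it at random steps, each chosen with probability $1/K$. Two features of their analysis are unusual. Its benchmark is the discrete chain with the small step-size, and its proof controls the joint law of every iterate of that chain, including those at which the drift was never evaluated. The resulting error is nonzero, and the bound deteriorates as $K$ grows. This suggests a question.

> *How many drift evaluations does it take to generate an entire $N$-step LMC trajectory, exactly or approximately?*

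We answer it with matching upper and lower bounds. A quadratic saving in $N$ is the best possible for exact sampling with bounded drifts. Lipschitz drifts allow an exponential saving and no more. For gradients the cost stays bounded as $N\to\infty$, and exactness squares its dependence on the dimension.

### 1.1 Prior Work

**Midpoint methods.** The randomized midpoint is due to Shen and Lee [SL19]. For overdamped LMC over unit time with $n$ blocks, the KL bound of [KN24, Theorem 2] contains the term $Nd^2/n^4$. It therefore requires $n\gtrsim N^{1/4}\sqrt{d/\epsilon}$ for total variation error $\epsilon$. Later analyses [AC24, SN25, CCLZ26a] sharpen the guarantees for the last iterate. The lower bound of [CLW21] concerns strong error, and those of [CCLZ26a] concern specific schemes.

**Rejection on path space.** Accepting a path by Poisson thinning is the idea of Beskos and Roberts [BR05]. Their method uses a gradient structure to remove the stochastic integral from the likelihood ratio. First-order rejection sampling [CCDR26] implements similar coins from gradient queries.

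The closest work is by Chen, Chewi, Rakhlin and Zhang [CCRZ26]. They simulate the underdamped diffusion to high accuracy with $\tilde O(d^{1/3})$ queries, using the differentiability of its position and a clipped estimator. Our approximate underdamped upper bound is the discrete analogue of theirs. The zero-error sampler and the lower bounds for that chain are, to our knowledge, new.

Blanchet, Jin and Liu [BJL26] sample skeletons of elliptic diffusions exactly, with work linear in the number of observation times and constants that depend on $d$. Speculative sampling [DGGD25] preserves the law of a discrete chain and saves parallel rounds, but evaluates the drift at every step.

**Sampling the stationary law.** A single sample from a well-conditioned log-concave density costs $\tilde O(d^{1/5})$ queries at high accuracy [CCLZ26b], and $d^{o(1)}$ at constant accuracy [O26]. Our lower bounds show that trajectories are polynomially more expensive.

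**Borrowed techniques.** Our dyadic expansion is the one behind Young integration and the sewing lemma [G04]. Sampling its levels at random is in the spirit of [RG15]. The exact lower bounds adapt the idea of block sensitivity [N91]. The hard potential for approximate sampling uses products of random projections, as in locality-sensitive hashing [DIIM04].

### 1.2 Our Contributions

**(1)** We give a Poisson midpoint sampler whose output has exactly the law of the LMC trajectory. We prove it optimal up to a universal constant for every concave modulus of continuity, in every dimension (Theorem 1).

**(2)** We show that the factor $\log N$ for Lipschitz drifts is needed even for time-independent drifts, once $d\gtrsim\log\log N$ (Theorem 2). It disappears for gradients (Theorem 3).

**(3)** For well-conditioned potentials we show that exact trajectories cost $\Theta(\min\{N,d\})$ queries in the overdamped case and $\Theta(\min\{N,d^{2/3}\})$ in the underdamped case (Theorem 3).

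**(4)** For approximate trajectories we show that the optimal exponents are $1/2$ and $1/3$ (Theorem 4). In particular, no method that reproduces the underdamped path can improve the exponent of [CCRZ26] under Hessian bounds alone.

### 1.3 Notation

The letters $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide such constants. A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$. For an integer $m\ge1$, $n(m)$ is the largest dyadic number dividing $m$.

The step-size is $\eta$ and the horizon is $T=N\eta$. For a standard Brownian motion $B$ in $\mathbb R^d$, put
$$W_i=\sqrt2B_{i\eta},\qquad \Delta W_i=W_{i+1}-W_i,\qquad \rho_n=\sqrt{2\eta dn}=(\mathbb E\|W_n\|^2)^{1/2}.$$

## 2 Problem Setup

**Overdamped LMC (OLMC).** Given a point $X_0$ and measurable drifts $b_i:\mathbb R^d\to\mathbb R^d$,
$$X_{i+1}=X_i+\eta\, b_i(X_i)+\Delta W_i,\qquad 0\le i<N.$$

**Underdamped LMC (ULMC).** We take unit friction and $b=-\nabla F$. The chain consists of the values at times $i\eta$ of
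$$dU_t=V_t\,dt,\qquad dV_t=(b(U_{i\eta})-V_t)\,dt+\sqrt2\,dB_t,\qquad t\in[i\eta,(i+1)\eta].$$

**Samplers.** Let $P_b$ be the joint law of all the iterates. A sampler knows $N$, $\eta$, the initial state and a class containing $b$. It makes randomized, adaptive queries $(x,i)\mapsto b_i(x)$, halts almost surely, and outputs a trajectory. For the class $\mathcal F$ of potentials defined in Section 3, the oracle also returns $F(x)$, which our algorithms do not use.

The sampler is *$\epsilon$-accurate* if its output is within total variation $\epsilon$ of $P_b$ for every $b$ in the class. It is *exact* if $\epsilon=0$. Its *cost* is its expected number of queries. Real arithmetic is not charged.

### 2.1 Technical Notes

**Likelihood ratios.** For OLMC put $x_i=\psi_i=X_i$. For ULMC put $x_i=U_{i\eta}$ and $\psi_i=U_{i\eta}+V_{i\eta}$, a variable also used in [KN24]. Both chains satisfy
$$\psi_{i+1}=\psi_i+\eta\, b_i(x_i)+\Delta W_i.$$
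Run either chain with drift $b^0$, and let $\delta_i=b_i(x_i)-b_i^0(x_i)$. The noise $W$ is a function of the trajectory, and Girsanov's formula gives
$$\frac{dP_b}{dP_{b^0}}=e^\Lambda,\qquad \Lambda=\frac12\sum_i\langle\delta_i,\Delta W_i\rangle-\frac\eta4\sum_i\|\delta_i\|^2.\tag{1}$$

**Dyadic midpoints.** For any vectors $e_0,\dots,e_{K-1}$ with $e_0=0$,
$$\sum_{i=0}^{K-1}\langle e_i,\Delta W_i\rangle=\sum_{m=1}^{K-1}\big\langle e_m-e_{m-n(m)},\,W_{(m+n(m))\wedge K}-W_m\big\rangle.\tag{2}$$
Indeed, repeatedly deleting the lowest nonzero binary digit of $i$ writes $e_i$ as the sum of $e_m-e_{m-n(m)}$ over those $m$ with $m\le i<m+n(m)$.

### 2.2 The Dyadic Poisson Midpoint Method

Consider a block of $K$ steps, indexed from $0$. Query the drift $v$ at its starting point. The *cheap interpolation*, as in [KN24], is the chain with constant drift $v$. It is an affine function of a standard Gaussian vector $z$, whose law we call $\gamma$.

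Suppose that for some finite measure $\mu$ we can write
$$\Lambda(z)=\int\lambda(z,s)\,\mu(ds),\qquad|\lambda(z,s)|\le r(z,s),\qquad R(z):=\int r(z,s)\,\mu(ds),$$
where $r$ is known without queries and each value of $\lambda$ takes at most two queries. In the main application $s$ is a midpoint $m$ of (2).

**Step 1:** Draw $z$ from the law proportional to $e^{R(z)}\gamma(dz)$.

**Step 2:** Draw a Poisson set of points $s$ with intensity $2r(z,s)\mu(ds)$.

**Step 3:** Evaluate $\lambda$ at these points. Mark each one independently with probability $(r-\lambda)/(2r)$.

**Step 4:** If no point is marked, output the cheap interpolation driven by $z$. Otherwise return to Step 1.

**Proposition 1.** *Suppose that $R$ is a nonnegative constant plus a positive semidefinite quadratic form, and that $\mathbb E_\gamma R\le1/100$. Then Step 1 draws from a Gaussian, the accepted $z$ has law proportional to $e^\Lambda\gamma$, and the expected total number of points is at most $1$.*

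## 3 Main Results

**Assumption 1.** The function $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing, $\omega(r)/r$ is nonincreasing, and for $(x,i)\ne(y,j)$,
$$\|b_i(x)-b_j(y)\|\le\omega\big(\|x-y\|+\rho_{|i-j|}\big).$$

Thus time is measured by the distance that the noise travels. A constant $\omega$ covers bounded measurable drifts. Define
$$\Psi(K)=K\sum_{n\le K\text{ dyadic}}\frac{\rho_n\,\omega(\rho_n)}{n},\qquad \mathcal E(b)=\frac\eta d\sum_{i<N}\mathbb E\|b_i(X_i)\|^2.$$
Let $K_\sigma$ be the largest $K\in\{1,\dots,N\}$ with $\Psi(K)\le\sigma$, or $1$ if there is none.

**Theorem 1 (OLMC, general drifts).** *Consider the class of drifts satisfying Assumption 1.*

*(a) There is an exact sampler with cost at most $C\min\{N,\ N/K_1+\mathcal E(b)\}$. For $\epsilon\in(0,1)$, there is an $\epsilon$-accurate sampler with the same bound and $K_\sigma$ in place of $K_1$, where*
$$\sigma=\max\{1,\sqrt{d/\ell}\},\qquad\ell=2\log(6N^2/\epsilon).$$

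*(b) Every exact sampler has cost at least $cN/K_1$ on the drift $b=0$, for which $\mathcal E(b)=0$.*

No mixing assumption is made. The term $\mathcal E(b)$ is usually of lower order. For example, if $b=-\nabla F$ is $L$-Lipschitz and $L\eta\le1$, the descent lemma gives $\mathcal E(b)\le2LT+2(F(X_0)-\inf F)/d$.

For $\omega(r)=Lr^\theta$ with $0\le\theta<1$, the sum defining $\Psi$ is dominated by its first term. For $\theta=1$ all its terms are equal, and $\Psi(K)=2L\eta dK(1+\lfloor\log_2K\rfloor)$. This gives the first two rows of Table 1.

The proof of Theorem 1(b) uses time-dependent drifts. The next theorem removes them.

**Theorem 2 (Time-independent drifts).** *Let $d\ge5$ and $\omega(r)=Lr$. Every exact sampler for OLMC with time-independent $L$-Lipschitz drifts has cost at least*
$$c\,\frac{N}{K_1}\,(1+\log_2K_1)^{-1/(d-4)}$$
*on $b=0$.*

This matches Theorem 1(a) when $d\ge4+\log(1+\log_2N)$. For every fixed $d\ge6$, $L$ and $T$, it diverges as $N\to\infty$.

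We now turn to gradients.

**Assumption 2.** The horizon is $T=1$, the initial state is $0$, and $b=-\nabla F$, where $F$ belongs to
$$\mathcal F=\{F\in C^2:\ \tfrac12\mathbf I\preceq\nabla^2F\preceq\tfrac32\mathbf I,\ \|\nabla F(0)\|\le\sqrt d\}.$$

Let $Q_\epsilon$ be the least worst-case cost of an $\epsilon$-accurate sampler for $\mathcal F$. Put $\kappa=1/2$ for OLMC and $\kappa=1/3$ for ULMC.

**Theorem 3 (Exact trajectories).** *Under Assumption 2, for $d\ge5$ and all $N$,*
$$Q_0\asymp\min\{N,d^{2\kappa}\}.$$
*Moreover, OLMC with any $L$-Lipschitz gradient drift, in any dimension and over any horizon, has an exact sampler with cost at most $C(1+LTd+\mathcal E(b))$.*

**Theorem 4 (Approximate trajectories).** *Under Assumption 2, for $d\ge2$ and $0<\epsilon\le1/10$,*
$$\frac{c\min\{N,d^\kappa\}}{\log^5d}-1\ \le\ Q_\epsilon\ \le\ C\min\{N,\ d^\kappa\log^{3/2}(N/\epsilon)\}.$$

**Table 1.** Optimal numbers of queries. An entry $q$ stands for $1+\min\{N,q\}$. The first two rows omit $\mathcal E(b)$, and constants in the first row depend on $\theta$. The last column omits logarithms.

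| Chain | Drift | Exact | $\mathsf{TV}\le1/10$ |
|---|---|---|---|
| OLMC | $\omega(r)=Lr^\theta$, $0\le\theta<1$ | $L(Td)^{(1+\theta)/2}N^{(1-\theta)/2}$ | |
| OLMC | $\omega(r)=Lr$ | $LTd\,\log(2+N/(LTd))$ | |
| OLMC | $F\in\mathcal F$ | $d$ | $d^{1/2}$ |
| ULMC | $F\in\mathcal F$ | $d^{2/3}$ | $d^{1/3}$ |

**Continuous time.** For $F\in\mathcal F$, Girsanov's theorem bounds the KL divergence from either interpolated chain to its diffusion by $Cd/N$. Suppose that a sampler produces the diffusion path on $[0,1]$ within total variation $1/20$. Its restriction to a fine enough grid is then a $1/10$-accurate sampler for the chain. By Theorem 4, it needs $\tilde\Omega(d^{1/2})$ queries in the overdamped case and $\tilde\Omega(d^{1/3})$ in the underdamped case.

## 4 Proof Sketch

**Sketch for Theorems 1 and 2.** The cost of a Poisson test is the sum of the absolute values of the terms in $\Lambda$. For a Lipschitz drift, the left side of (2) has absolute sum of order $L\eta dK^{3/2}$. On the right side each dyadic level contributes only $L\eta dK$. A quadratic envelope absorbs the Gaussian tails, so nothing needs to be truncated.

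Conversely, suppose that changing the drift inside a region would make the output path much less likely. An exact sampler must then have queried that region with constant conditional probability. The change may be chosen after seeing the path. We choose one that opposes the noise at all scales, and it recovers the sum $\Psi$.

**Sketch for Theorem 3.** The line integral of a gradient depends only on its endpoints, so the intermediate scales cancel. For the lower bound, a block of duration $\tau$ moves the position by about $\tau^\nu\sqrt d$, where $\nu=1/2$ for OLMC and $\nu=1$ for ULMC. A bump of this size, aligned with the noise, changes $\Lambda$ by about $\tau^{\nu+1/2}d$.

**Sketch for Theorem 4.** A perturbation fixed in advance is not aligned with the noise, so its effect is only $\tau^{\nu+1/2}\sqrt d$. This halves the exponent. For the lower bound we construct a Gaussian potential whose gradient cannot be predicted from distant queries. A true trajectory is correlated with this gradient in every block. A sampler with few queries must guess the sign of the correlation in some block.

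## 5 Conclusion

Poisson midpoints can reproduce an LMC trajectory with no error, and a dyadic choice of intensities does so at optimal query cost. Our samplers require a known modulus of continuity, and we have not tested them on trained networks. The logarithmic gap in Theorem 4 and the low-dimensional gap in Theorem 2 remain open.

## A Proof of Theorem 1(a)

### A.1 Proof of Proposition 1

Expectations in Sections A.1 and A.2 are under $\gamma$ unless indicated otherwise. Let $R$ be a nonnegative constant plus a positive semidefinite quadratic form. Diagonalize the form and use $(1-2t)^{-1/2}\le e^{2t}$ on $[0,1/4]$. This gives
$$\mathbb Ee^R\le e^{2\mathbb ER}\qquad\text{whenever }\mathbb ER\le1/4.\tag{3}$$
It also shows that $e^R\gamma$ is a multiple of a Gaussian law.

Given $z$, the number of marked points is Poisson with mean $R-\Lambda$. Hence $z$ is accepted with probability $e^{\Lambda-R}$, and the accepted law is proportional to $e^\Lambda\gamma$.

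A trial succeeds with probability $\mathbb Ee^\Lambda/\mathbb Ee^R$ and uses $2\mathbb E[Re^R]/\mathbb Ee^R$ points on average. We have $te^t\le e^{2t}-1$ for $t\ge0$, and $\mathbb Ee^\Lambda\ge e^{-\mathbb ER}$ by Jensen's inequality. By Wald's identity and (3), the expected total is
$$\frac{2\mathbb E[Re^R]}{\mathbb Ee^\Lambda}\le2e^{0.01}(e^{0.04}-1)<1.\qquad\square$$

### A.2 Sampling One Block

Let $\delta_i=b_i(x_i)-v$ along the cheap interpolation, so that $\delta_0=0$. The following lemma applies to both chains.

**Lemma 1.** *Let $w_n>0$ be known numbers, with $w_n$ nondecreasing and $w_n/n$ nonincreasing. Suppose that for $0\le i<j<K$,*
$$\|\delta_j-\delta_i\|\le w_{j-i}(2+\|\Xi_{ij}\|),$$
*where $\Xi_{ij}$ is a known linear function of $z$ with law $\mathcal N(0,t_{ij}\mathbf I_d)$ and $t_{ij}\le1/d$. Put $a_n=\rho_nw_n$ and $\Psi=K\sum_{n\le K\text{ dyadic}}a_n/n$.*

1. *If $\Psi\le10^{-3}$, the block can be sampled exactly with at most $3$ expected queries.*
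2. *If $\Psi\le10^{-3}\sqrt d$, then $\mathbb Ee^{2\Lambda}\le e^{1/20}$, and $\eta\sum_i\mathbb E_P\|\delta_i\|^2\le1/5$ under the true law $P$ of the block.*
3. *If $1\le\ell\le d$ and $\Psi\le10^{-3}\sqrt{d/\ell}$, the block can be sampled within total variation $6\sqrt Ke^{-\ell/2}$ with at most $3$ expected queries.*

*Proof.* By (1) and (2), $\Lambda=\sum_{m=1}^{K-1}\lambda_m$. Here, with $n=n(m)$ and $\Xi'_m=(W_{(m+n)\wedge K}-W_m)/\rho_n$,
$$\lambda_m=\frac{\rho_n}2\langle\delta_m-\delta_{m-n},\Xi_m'\rangle-\frac\eta4\|\delta_m\|^2.$$
At most $K/n$ indices $m$ have $n(m)=n$.

If $n$ is the largest dyadic number not exceeding $K$, then $a_K\le(K/n)^{3/2}a_n\le\sqrt2\,\Psi$. Hence $\eta w_K^2=a_K^2/(2dK)\le\Psi^2/(dK)$. The two terms of $\lambda_m$ are therefore bounded in absolute value by
$$r_m'=a_n\big(1+\|\Xi_{m-n,m}\|^2+\|\Xi'_m\|^2\big),\qquad r_m''=\frac{2\Psi^2}{dK}\big(1+\|\Xi_{0m}\|^2\big).$$
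Their sums $R'$ and $R''$ satisfy $\mathbb ER'\le3\Psi$ and $\mathbb ER''\le4\Psi^2/d$.

*Item 1.* Apply Proposition 1 with counting measure and $r_m=r'_m+r''_m$. One query finds $v$, and each point takes at most two.

*Item 2.* The variable $\exp(2\sum\langle\delta_i,\Delta W_i\rangle-4\eta\sum\|\delta_i\|^2)$ has mean one. Cauchy–Schwarz and (3) give
$$\mathbb Ee^{2\Lambda}\le\big(\mathbb Ee^{3\eta\sum\|\delta_i\|^2}\big)^{1/2}\le\big(\mathbb Ee^{12R''}\big)^{1/2}\le e^{48\Psi^2/d}\le e^{1/20}.$$
By Jensen's inequality, $\frac\eta4\sum\mathbb E_P\|\delta_i\|^2=\mathbb E_P\Lambda\le\log\mathbb Ee^{2\Lambda}\le1/20$.

*Item 3.* Each $\|\Xi_{ij}\|$ exceeds $3$ with probability at most $e^{-2d}\le e^{-\ell}$. Given the noise up to step $m$, the inner product in $\lambda_m$ is a centered Gaussian with variance at most $\|\delta_m-\delta_{m-n}\|^2/d$. So outside an event $D$ with $\gamma(D)\le4Ke^{-\ell}$, every $m$ satisfies
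$$|\lambda_m|\le\bar r_m:=4a_{n(m)}\sqrt{\ell/d}+7\Psi^2/(dK).$$
These constants sum to at most $1/100$. Clip $\lambda_m$ to $[-\bar r_m,\bar r_m]$, call the resulting sum $\bar\Lambda$, and apply Proposition 1. By item 2,
$$\mathbb E|e^{\bar\Lambda}-e^\Lambda|\le e^{0.01}\gamma(D)+\big(\gamma(D)\,\mathbb Ee^{2\Lambda}\big)^{1/2}\le3\sqrt{\gamma(D)}.$$
The left side bounds the total variation distance between $e^\Lambda\gamma$ and the normalization of $e^{\bar\Lambda}\gamma$. $\square$

### A.3 Finishing the Proof

Take $\sigma=1$ for the exact sampler, and put $\bar K=K_{\sigma/1000}$. Since $\Psi(K)/K$ is nondecreasing, $\bar K\ge K_\sigma/2000$.

At the start $t$ of a block, query $v$. Choose the largest $K\le\min\{\bar K,N-t\}$ such that
$$K\eta\|v\|^2\le2d.\tag{4}$$
If there is no such $K$, or if $K=1$, take one ordinary step. Otherwise (4) implies $n\eta\|v\|\le\rho_n$ for all $n\le K$.

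For $n=j-i$, put $\Xi_{ij}=(W_j-W_i)/\rho_n$. Assumption 1 gives
$$\|\delta_j-\delta_i\|\le\omega\big(\rho_n(2+\|\Xi_{ij}\|)\big)\le\omega(\rho_n)(2+\|\Xi_{ij}\|).$$
Apply Lemma 1 with $w_n=\omega(\rho_n)$, using item 1 if $\sigma=1$ and item 3 otherwise. Each block length is chosen before the block is drawn. By the Markov property, exact blocks therefore give an exact trajectory.

We count blocks under the true law. Call a block *short* if $K<\min\{\bar K,N-t\}$. There are at most $N/\bar K+1$ other blocks. A short block has $K\eta\|v\|^2>d$. By item 2, which is not needed when $K=1$,
$$\mathbb E\Big[\eta\sum_{i\in\text{block}}\|b_i(X_i)\|^2\ \Big|\ \text{past}\Big]\ge\frac12K\eta\|v\|^2-\frac15\ge\frac d4.$$
So there are at most $4\mathcal E(b)$ short blocks in expectation. There are never more than $N$ blocks in all.

When item 3 is used, a block has error at most $\epsilon K/N^2$. Coupling block by block bounds the total error by $\epsilon/N$. The number of blocks is a function of the trajectory and is at most $N$, so its expectation changes by at most $1$. $\square$

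## B Proof of Theorem 1(b)

### B.1 What an Exact Sampler Must Query

A *region* is an interval of time indices, a closed ball in space, or the set of all query locations. Fix a drift $b^0$ in the class. A drift $b$ is *admissible* for a region if it is continuous in space, lies in the class, and has the same oracle answers as $b^0$ outside the region. For a trajectory $X\sim P_{b^0}$, put
$$H_b(X)=-\frac12\sum_i\langle b_i(x_i)-b^0_i(x_i),\Delta W_i\rangle.$$

**Lemma 2.** *Let $h>0$. Let $S_1,\dots,S_M$ be regions and $G_1,\dots,G_M$ be events, all determined by $X$, with $\mathbb P(G_j)\ge p$. Suppose that:*

- *on $G_j$, some $b$ admissible for $S_j$, which may depend on $X$, has $H_b(X)\ge h$;*
- *no query location lies in more than $D$ of the regions $S_j$ for which $G_j$ occurs.*

*Then every exact sampler has cost at least $Mp(1-e^{-h})/D$ on $b^0$.*

*Proof.* Let $X$ be the output on $b^0$. First fix a region $S$ and an admissible $b$. With the same internal randomness, the runs on $b^0$ and $b$ coincide unless a query falls in $S$. Thus
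$$\mathbb P(X\in A,\text{ no query in }S)\le P_b(A)$$
for every measurable $A$. By (1), almost surely,
$$\mathbb P(\text{no query in }S\mid X)\le\frac{dP_b}{dP_{b^0}}(X)\le e^{-H_b(X)}.\tag{5}$$

We claim that one null set serves for all $S$ and $b$. Fix a regular conditional law of the query set given $X$. For each $S$, the admissible drifts are separable under locally uniform convergence, and $H_b(X)$ is continuous in $b$. This proves the claim for any countable family of regions, such as all regions other than the balls with irrational center or radius. Any closed ball is a limit of rational closed balls containing it. Since the query set is finite, (5) passes to the limit.

On $G_j$, the region $S_j$ is therefore queried with conditional probability at least $1-e^{-h}$. Summing over $j$ counts each query at most $D$ times. $\square$

### B.2 A Perturbation at All Scales

**Lemma 3.** *For a block of dyadic length $K$, there are vectors $f_i$, determined by the noise and vanishing outside the block, such that*
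$$\|f_i\|\le2\omega(\rho_K),\qquad\|f_i-f_j\|\le11\,\omega(\rho_{|i-j|})\quad(i\ne j).$$
*Moreover, $A:=\sum_i\langle f_i,\Delta W_i\rangle$ is at least $\Psi(K)/70$ with probability at least $p_0=1/4900$.*

*Proof.* Write $w_n=\omega(\rho_n)$ and $a_n=\rho_nw_n$. Select a set $\mathcal S$ of dyadic scales up to $K$. Start with $1$, and after selecting $n$, select the smallest dyadic $n'\le K$ with $w_{n'}\ge2w_n$, if there is one.

If $n\in\mathcal S$ and a dyadic $n'\in[n,K]$ precedes the next selected scale, then $a_{n'}/n'\le2\sqrt{n/n'}\,a_n/n$. Summing the geometric series gives
$$K\sum_{n\in\mathcal S}a_n/n\ge\Psi(K)/7.$$

For each $n\in\mathcal S$, cut the block into intervals $I=[l,l+n)$. Define
$$t_I(i)=\frac{\min\{i-l+1,\ l+n-i\}_+}{n},\qquad Z_I=\sum_it_I(i)\Delta W_i,\qquad f_i=\sum_{n\in\mathcal S}\sum_{|I|=n}w_n\,t_I(i)\frac{Z_I}{\|Z_I\|}.$$
The selected $w_n$ at least double, so $\|f_i\|\le2w_K$. Over $s$ steps, level $n$ changes by at most $2w_n\min\{1,s/n\}$. Since $w_n\le w_s\sqrt{n/s}$ for $n>s$, the total change is at most
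$$2w_s\Big(2+\sum_{n>s\text{ dyadic}}\sqrt{s/n}\Big)\le11w_s.$$

We have $n/12\le\sum_it_I(i)^2\le n$. An isotropic centered Gaussian satisfies $\mathbb E\|Z\|\ge(\frac2\pi\mathbb E\|Z\|^2)^{1/2}$. Hence $\mathbb E\|Z_I\|\ge\rho_n/5$ and $\mathbb E\|Z_I\|^2\le\rho_n^2$.

Now $A=\sum_Iw_{|I|}\|Z_I\|$, so $\mathbb EA\ge\Psi(K)/35$ and $\mathbb EA^2\le\Psi(K)^2$. The Paley–Zygmund inequality completes the proof. $\square$

### B.3 Finishing the Proof

Take $b^0=0$. Constant drifts make $H_b$ arbitrarily large. By Lemma 2 with the region of all locations, the cost is at least $1$. This settles the case $K_1=N$.

Otherwise let $K$ be the largest dyadic number not exceeding $K_1$. Then $\Psi(2K)\ge\Psi(K_1+1)>1$. Since $\rho_n\omega(\rho_n)/n$ is nonincreasing, $\Psi(2K)\le4\Psi(K)$. Therefore
$$\Psi(K)>1/4.\tag{6}$$
Take $\lfloor N/K\rfloor$ disjoint time blocks as regions. For each, the drift $b_i(x)=-f_i/11$ is admissible and has $H_b=A/22$. Lemma 2 applies with $D=1$, $p=p_0$ and a universal $h>0$. $\square$

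## C Proof of Theorem 2

As in Section B.3, we may assume $K_1<N$ and choose a dyadic $K\le K_1$ satisfying (6). Put $J=1+\log_2K$. Under $b^0=0$ we have $X_i=X_0+W_i$. We transfer the perturbation of Lemma 3 from time to space.

### C.1 Well-Separated Indices

Brownian motion started at $x$ hits the ball of radius $s$ about the origin with probability at most $(s/\|x\|)^{d-2}$. For a standard Gaussian $Z$ with $d\ge3$,
$$\mathbb E\|Z\|^{2-d}=\frac{2^{1-d/2}}{\Gamma(d/2)}\le(9/d)^{(d-2)/2}.$$
Consequently,
$$\mathbb P\Big(\inf_{k\ge n}\|W_k\|\le u\rho_n\Big)\le(3u)^{d-2}.\tag{7}$$

Fix $\beta\ge5$, to be chosen later. Call $i$ *good* if
$$\|X_i-X_j\|\ge\rho_{|i-j|\wedge K}/\beta\qquad\text{for all }j\in\{0,\dots,N\}.$$
Apply (7) in both time directions, at each dyadic $n\le K$, with $u=\sqrt2/\beta$. It shows that a given index is bad with probability at most
$$p=2J(5/\beta)^{d-2}.$$

### C.2 Constructing the Drift

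Fix a block $[l,l+K)$ and let $f$ be as in Lemma 3. Choose a universal constant $C_0$ and then a universal integer $D$ so that each of the following events fails with probability at most $p_0/8$:
$$\max_{l\le i<l+K}\|X_i-X_l\|\le(C_0-1)\rho_K,\qquad\min_{|i-l|\ge DK}\|X_i-X_l\|>2C_0\rho_K.\tag{8}$$
This is possible by Doob's inequality and (7). Let $S$ be the closed ball of radius $C_0\rho_K$ about $X_l$.

On (8), set $\phi(X_i)=f_i/(11\beta)$ at good indices, and set $\phi=0$ outside $S$. These prescriptions are consistent, and they are $L$-Lipschitz for two reasons:

- Lemma 3 gives $\|f_i-f_j\|\le11L\rho_{|i-j|\wedge K}$, which handles pairs of good points.
- If $f_i\neq0$, then $X_i$ is at distance at least $\rho_K$ from the complement of $S$, while $\|f_i\|\le2L\rho_K$.

By Kirszbraun's theorem, $\phi$ extends to an $L$-Lipschitz map on $\mathbb R^d$. The drift $b=-\phi$ is admissible for $S$, and
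$$2H_b=\frac A{11\beta}+\sum_i\langle e_i,\Delta W_i\rangle,\qquad e_i=\phi(X_i)-\frac{f_i}{11\beta}.\tag{9}$$

### C.3 Finishing the Proof

The error $e_i$ vanishes at good indices. By (8), it also vanishes outside the window $[l-DK,l+DK)\cap[0,N)$. For all $i,j$,
$$\|e_i-e_j\|\le L(\|X_i-X_j\|+\rho_{|i-j|}).$$

Suppose that the first index of the window is good, and apply (2) with indices counted from there. The last sum in (9) is bounded in absolute value by
$$Y=\sum_m\mathbf 1\{m\text{ or }m-n\text{ is bad}\}\;L\big(\|W_m-W_{m-n}\|+\rho_n\big)\|W_{m^+}-W_m\|.$$
Here $n=n(m)$, and $m^+$ is $m+n$ truncated at the end of the window. By Cauchy–Schwarz and independence of increments,
$$\mathbb EY\le2\sqrt{2p}\,\Psi(2DK)\le C\sqrt p\,\Psi(K).$$

Choose $\beta=C_1J^{1/(d-4)}$ with $C_1\ge5$. Then $\beta^2p=50(5/C_1)^{d-4}\le250/C_1$. For a large universal $C_1$, we obtain $p\le p_0/8$ and
$$\mathbb P\big(Y>\Psi(K)/(1540\beta)\big)\le p_0/8.$$

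With probability at least $p_0/2$, all the required events hold together with $A\ge\Psi(K)/70$. In that case (6) and (9) give $H_b\ge c/\beta$.

Use $\lfloor N/K\rfloor$ disjoint blocks. If two of them satisfy (8) and their balls meet, their starting times differ by less than $DK$. So no point lies in more than $D$ such balls. Lemma 2 gives a cost of at least $cN/(K\beta)$. $\square$

## D Upper Bounds in Theorems 3 and 4

Under Assumption 2, $\|\nabla F(x)\|\le\sqrt d+\frac32\|x\|$. By Grönwall's inequality, the position, velocity and gradient have second moments at most $Cd$ at every step. In particular, $\mathcal E(b)\le C$.

### D.1 Overdamped Langevin Monte Carlo

Theorem 1(a) with $\omega(r)=\frac32r$ gives cost at most $C\sqrt{d\ell}\,\log(2N)$. This is the upper bound in Theorem 4.

For Theorem 3, let $b$ be any $L$-Lipschitz gradient field. Use the blocks of Section A.3 with
$$\bar K=\max\{1,\lfloor1/(1600L\eta d)\rfloor\}.$$
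Consider a block with $K\ge2$. Along its cheap interpolation, put $\Delta_i=x_{i+1}-x_i$ and $\bar\Delta=x_K-x_0$.

The field $b-v$ has the same line integral along the polygon $x_0,\dots,x_K$ as along the segment from $x_0$ to $x_K$. Since $\Delta W_i=\Delta_i-\eta v$, formula (1) becomes $\Lambda=\sum_{i=0}^K\int_0^1\lambda(i,u)\,du$, where
$$\lambda(K,u)=\tfrac12\langle b(x_0+u\bar\Delta)-v,\bar\Delta\rangle,$$
$$\lambda(i,u)=-\tfrac12\langle b(x_i+u\Delta_i)-b(x_i),\Delta_i\rangle-\tfrac\eta2\langle\delta_i,v\rangle-\tfrac\eta4\|\delta_i\|^2\qquad(i<K).$$
By (4) and $LK\eta\le1$, these are bounded in absolute value by
$$r(K)=L(\|W_K\|^2+\rho_K^2),\qquad r(i)=L(\|\Delta W_i\|^2+\rho_1^2)+\frac{2L}K(\|W_i\|^2+\rho_K^2).$$
Thus $\mathbb ER\le8L\rho_K^2\le1/100$, and Proposition 1 samples the block exactly.

Under the true law of the block, (3) gives
$$\frac\eta4\sum_i\mathbb E_P\|\delta_i\|^2=\mathbb E_\gamma[\Lambda e^\Lambda]\le\mathbb E_\gamma[Re^R]\le\frac1{20}.$$
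So the count of short blocks in Section A.3 is unchanged. The cost is at most $C\min\{N,\ 1+LTd+\mathcal E(b)\}$.

### D.2 Underdamped Langevin Monte Carlo

Consider a block of duration at most $h$ with initial velocity $V_0$. The cheap interpolation has velocity $e^{-t}V_0+(1-e^{-t})v$, plus centered Gaussian noise with i.i.d. coordinates of variance at most $1$. Integrating it verifies the hypothesis of Lemma 1 with
$$w_n=\tfrac32n\eta s,\qquad s=\sqrt d+\|V_0\|+\|v\|.$$
For these weights, $\Psi\le8h^{3/2}s\sqrt d$.

Let $\sigma=1$ for exact sampling, and otherwise let $\sigma$ be as in Theorem 1. Begin with the smallest dyadic interval containing $[0,N)$, and ignore all steps beyond $N$. Treat an interval of duration $h$ as follows.

- If it is a single step, take that step.
- If $8h^{3/2}s\sqrt d\le10^{-3}\sigma$, sample it by Lemma 1.
- Otherwise split it and treat the two halves in order.

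Under the true law, $\mathbb Es^2\le Cd$ at every fixed step. A given interval is therefore split with probability at most $\min\{1,Ch^3d^2/\sigma^2\}$. There are at most $3/h$ intervals of duration $h$. Summing over the levels shows that the expected number of blocks is at most $C(d/\sigma)^{2/3}$. The number of blocks is also at most $N$.

Errors accumulate as in Section A.3. This gives cost $Cd^{2/3}$ for exact sampling and $C(d\ell)^{1/3}$ for approximate sampling. $\square$

## E Lower Bound in Theorem 3

### E.1 The Reference Chain

The *reference chain* has potential $F_0(x)=\|x\|^2/2$. Its coordinates are i.i.d. centered Gaussian processes with bounded variances. Put $\nu=1/2$ for OLMC and $\nu=1$ for ULMC, so that $\kappa=1/(2\nu+1)$.

**Lemma 4.** *There is a universal $N_0$ such that for $N\ge N_0$ and $N/2\le i<j\le N$, each coordinate of $x_j-x_i$ has variance $\asymp((j-i)\eta)^{2\nu}$.*

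*Proof.* For OLMC, put $n=j-i$. The increment is $((1-\eta)^n-1)x_i$ plus independent noise. The first part has coordinate variance at most $2(n\eta)^2$. For $N\ge2$, the noise has coordinate variance in $[n\eta/8,2n\eta]$.

For ULMC, $(U_t-U_s)/(t-s)$ is the average velocity over $[s,t]$. Work in one coordinate. As $\eta\to0$, the velocity converges in $L^2$, uniformly on $[0,1]$, to that of
$$dU=V\,dt,\qquad dV=-(U+V)\,dt+\sqrt2\,dB.$$
For this equation, the variance of the average is continuous on the compact set $\{1/2\le s\le t\le1\}$, with value $\operatorname{Var}V_s$ on the diagonal. It is positive because the transition laws are nondegenerate. So it is bounded above and below, and the same holds for the chain when $\eta$ is small. $\square$

The Gaussian small-ball bound now gives, for the same $i$ and $j$,
$$\mathbb P\big(\|x_j-x_i\|\le u((j-i)\eta)^\nu\sqrt d\big)\le(Cu)^d.\tag{10}$$

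In the remaining proofs, we fit as many consecutive blocks of $K$ steps as possible into $[N/2,N]$. We write $\tau=K\eta$ for their duration, $M\asymp1/\tau$ for their number, and $y_j$ for the position at the start of block $j$. We also put $\varrho=\tau^\nu\sqrt d$.

### E.2 Finishing the Proof

Take $b^0=-\nabla F_0$. For bounded $N$, apply Lemma 2 to the region of all locations and the potentials $F_0(x)+\langle u,x\rangle$ with $\|u\|=1$. The best $u$ gives $H_b=\|W_N\|/2$, so the cost is at least a constant.

Now let $N$ be large and take $K=\lceil Nd^{-2\kappa}/4\rceil$. Then
$$M\asymp\min\{N,d^{2\kappa}\},\qquad\varrho\sqrt{\tau d}\ge c.$$

**The perturbation.** Fix block $j$, starting at step $l$. By Lemma 4 and Markov's inequality, we can choose $r=C_0\varrho$ so that $\mathbb P(\|x_i-y_j\|>r)\le1/8$ throughout the block.

Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a unit vector $u$, define
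$$g_u(x)=c_0r\,\langle u,x-y_j\rangle\,\chi(\|x-y_j\|/r).$$
For a small universal $c_0$, the potential $F_0+g_u$ lies in $\mathcal F$. It is admissible for the ball $S_j$ of radius $2r$ about $y_j$.

We have $\nabla g_u(x)=c_0r\,\Theta(x)u$, where $\Theta(x)$ is symmetric with operator norm at most $C$. It equals $\mathbf I$ within distance $r$ of $y_j$ and vanishes outside $S_j$. The best choice of $u$ gives
$$H_b=\tfrac12c_0r\|\Gamma\|,\qquad\Gamma=\sum_i\Theta(x_i)\Delta W_i.$$

**The size of $\Gamma$.** Define the occupation times
$$O=\eta\,\#\{l\le i<N:x_i\in S_j\},\qquad O'=\eta\,\#\{l\le i<l+K:\|x_i-y_j\|>r\}.$$
Then $\mathbb EO'\le\tau/8$. Since $d\ge5$, (10) implies that for $N/2\le i\le N$,
$$\mathbb P(\|x_i-y_j\|\le4r)\le\min\{1,\ C(K/|i-l|)^{5/2}\}.\tag{11}$$
Minkowski's inequality gives $\mathbb EO^2\le C\tau^2$.

Let $\mathbb E_l$ denote conditioning on the trajectory up to step $l$. With probability at least $1/2$, both $\mathbb E_lO'\le\tau/2$ and $\mathbb E_lO^2\le C\tau^2$ hold. Work on this event.

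Split $\Gamma=\Gamma_-+\Gamma_+$ into the terms with $i<l$ and those with $i\ge l$. The first part is known at step $l$, and the second is an Itô integral. The isometry and the Burkholder–Davis–Gundy inequality, whose constant does not depend on $d$, give
$$\mathbb E_l\|\Gamma_+\|^2\ge2d\,\mathbb E_l(\tau-O')\ge\tau d,\qquad\mathbb E_l\|\Gamma_+\|^4\le Cd^2\,\mathbb E_lO^2\le C(\tau d)^2.$$
Hence $\mathbb E_l\|\Gamma\|^2\ge\|\Gamma_-\|^2+\tau d$ and $\mathbb E_l\|\Gamma\|^4\le C(\mathbb E_l\|\Gamma\|^2)^2$. By Paley–Zygmund, $\|\Gamma\|^2\ge\tau d/2$ with unconditional probability at least a universal $p_1>0$. On that event $H_b\ge c$.

**Overlaps.** By (11), the expected number of balls $S_{j'}$ meeting $S_j$ is at most $C$. For a universal $D$, this number exceeds $D$ with probability at most $p_1/2$. Let $G_j$ be the event that it is at most $D$ and that $H_b\ge c$. Lemma 2 gives a cost of at least $cM$. $\square$

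## F Lower Bound in Theorem 4

Use the notation of Section E.1 with $K=\lceil N(\log d/d)^\kappa\rceil$. We may assume that the claimed bound is positive. By choosing its constant small, we may then assume that $d$, $N$ and $M/\log^4d$ exceed any given constant. We have
$$M\asymp\min\{N,(d/\log d)^\kappa\},\qquad M\le\sqrt d,\qquad\tau\varrho^2\ge\log d.\tag{12}$$
Put
$$k=\lceil10\log d\rceil,\qquad s=C_2\,\varrho\log^2d,$$
where $C_2$ is a universal constant fixed below. Then $s\ge1$, and $s^2/d\le C_2^2\tau\log^4d$ is as small as we wish.

For any trajectory, define
$$D_j=\sum_{i\in\text{block }j}(\psi_{i+1}-\psi_i+\eta x_i).$$
Under the reference chain, $D_j\sim\mathcal N(0,2\tau\mathbf I)$. For a universal $C_1\ge8$, that chain satisfies the following for all $j\ne j'$, except with probability $e^{-cd}$:
$$\|y_j\|\le C_1\sqrt d,\qquad\|y_j-y_{j'}\|\ge\frac{\varrho\sqrt{|j-j'|}}{C_1},\qquad\|D_j\|\le2\sqrt d,\qquad\max_{i\in\text{block }j}\|x_i-y_j\|\le C_1\varrho.\tag{13}$$
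The first three statements follow from Gaussian concentration, (10) and a union bound. For the fourth, Lemma 4 and Dudley's bound in each coordinate show that the maximum has mean at most $C\varrho$. It is a $C\tau^\nu$-Lipschitz function of standard Gaussian noise, so concentration applies again.

### F.1 A Random Potential

Fix a smooth $1$-periodic function $\varphi$ that vanishes outside $E=[0,\frac14]+\mathbb Z$ and has $\int_0^1\varphi^2=1$. Then $\int_0^1\varphi'^2\ge1$.

Let $\Omega$ be a probability space carrying independent $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,\mathbf I_d)$ and $\vartheta_1,\dots,\vartheta_k\sim\mathsf{Unif}[0,1]$. Define
$$\Phi_x=\prod_{t=1}^k\varphi\big(\langle\zeta_t,x\rangle/s+\vartheta_t\big)\in L^2(\Omega),\qquad\Omega_x=\{\langle\zeta_t,x\rangle/s+\vartheta_t\in E\text{ for all }t\}.$$
The function $\Phi_x$ and its derivatives in $x$ vanish outside $\Omega_x$.

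**Lemma 5.** *For unit vectors $u,u',u_1,\dots,u_p$ and $0\le p\le3$, the following hold in $L^2(\Omega)$.*

1. $\|\partial_{u_1}\cdots\partial_{u_p}\Phi_x\|\le C(k/s)^p$.
2. $\langle\partial_u\Phi_x,\partial_{u'}\Phi_x\rangle=ks^{-2}\langle u,u'\rangle\int_0^1\varphi'^2$.
3. *If $\|x-z\|\ge s$, then $\|\mathbf 1_{\Omega_z}\partial_u\Phi_x\|\le C(k/s)2^{-k/2}$.*

*Proof.* Modulo $1$, the $k$ arguments of $\varphi$ in $\Phi_x$ are independent, uniform, and independent of the $\zeta_t$. The product rule gives $k^p$ terms, each of norm at most $Cs^{-p}$. This proves item 1. In item 2, the cross terms vanish because $\int_0^1\varphi\varphi'=0$.

For item 3, the variable $\langle\zeta_t,z-x\rangle/s$ is Gaussian with variance at least $1$. Its density modulo $1$ is at most $2$, so it lies in any translate of $E$ with probability at most $1/2$. Restriction to $\Omega_z$ therefore multiplies the squared norm of each undifferentiated factor by at most $1/2$. Each of the $k$ terms of $\partial_u\Phi_x$ has $k-1$ such factors, and they are independent. $\square$

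Let $\mathsf G$ be an isonormal Gaussian process on $L^2(\Omega)$, and let $f(x)=\mathsf G(\Phi_x)$. The map $x\mapsto\Phi_x$ is smooth, so $f$ has a smooth version.

For $p\le2$, consider $\partial_u^pf(x)$ on $\{\|x\|\le2C_1\sqrt d,\ \|u\|=1\}$. By item 1, this process has standard deviation at most $C(k/s)^p$ and is $Ck(k/s)^p$-Lipschitz in $L^2$. Dudley's bound and Markov's inequality give an event $\mathcal G$, of probability at least $0.99$, on which
$$\sup_{\|x\|\le2C_1\sqrt d}\|\nabla^pf(x)\|_{\rm op}\le C(k/s)^p\sqrt{d\log d},\qquad p=0,1,2.$$

With $\chi$ as in Section E.2, set
$$F=F_0+g,\qquad g(x)=\alpha\,\chi\Big(\frac{\|x\|}{C_1\sqrt d}\Big)f(x),\qquad\alpha=\frac{c_1s^2}{k^2\sqrt{d\log d}}.$$
Recall that $1\le s\le\sqrt d$. For a small $c_1$ that does not depend on $C_2$, the event $\mathcal G$ implies $\|\nabla^2g\|_{\rm op}\le1/2$ and $\|\nabla g\|\le s$ everywhere. In particular, $F\in\mathcal F$ on $\mathcal G$.

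For fixed $x$ with $\|x\|\le C_1\sqrt d$, item 2 shows that $\|\nabla g(x)\|\ge\alpha\sqrt{kd}/(2s)\ge cs/\log^2d$, except with probability $e^{-cd}$. Fix $C_2$ so that this is at least $C_1\varrho$. A reference trajectory drawn independently of $f$ then satisfies both (13) and
$$\|\nabla g(y_j)\|\ge C_1\varrho\quad\text{for all }j,\tag{14}$$
except with probability $e^{-cd}$.

### F.2 A Test That True Trajectories Pass

Say that a trajectory *passes* if it satisfies (13) and
$$\langle\nabla g(y_j),D_j\rangle<-1\quad\text{for every }j.$$

**Lemma 6.** *Draw $f$ conditioned on $\mathcal G$, and run the chain with potential $F$. The trajectory passes with probability at least $0.98$.*

*Proof.* Let $P$ be this joint law of $f$ and the trajectory. Let $P'$ be the joint law in which the trajectory is replaced by an independent reference trajectory. By (1), $\mathsf{KL}(P\|P')\le s^2/4$.

Let $A$ be the event that (13) or (14) fails. We have $P'(A)\le e^{-cd}$. The entropy inequality gives
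$$P(A)\le\frac{\mathsf{KL}(P\|P')+\log2}{\log(1/P'(A))}\le\frac{C(s^2+1)}{d}\le0.01.$$

Under $P$,
$$D_j=\xi_j-\eta\sum_{i\in\text{block }j}\nabla g(x_i),$$
where $\xi_j\sim\mathcal N(0,2\tau\mathbf I)$ is independent of $(f,y_j)$. Write $v_j=\nabla g(y_j)$. Except with probability $M/d\le0.01$, all $j$ satisfy
$$\langle v_j,\xi_j\rangle\le2\|v_j\|\sqrt{\tau\log d}\le2\tau\varrho\|v_j\|.$$

Outside $A$, we have $\|\nabla g(x_i)-v_j\|\le C_1\varrho/2\le\|v_j\|/2$ throughout block $j$. Also $\|v_j\|\ge8\varrho$. Therefore, by (12),
$$\langle v_j,D_j\rangle\le2\tau\varrho\|v_j\|-\frac\tau2\|v_j\|^2\le-\frac\tau4\|v_j\|^2\le-16\log d<-1.\qquad\square$$

### F.3 Finishing the Proof

Suppose that a $1/10$-accurate sampler has cost at most $q=c_2M/\log^4d$ on all of $\mathcal F$, where $c_2$ is small. Stop it, with no output, if it attempts more than $10q$ queries. By Lemma 6 and Markov's inequality, its output passes with probability at least $0.78$ given $\mathcal G$. When $f$ is unconditioned, it therefore passes with probability greater than $3/4$. We show that this probability is at most $0.6$.

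**The conditional law of the potential.** A query at $z$ reveals at most the $d+1$ numbers $\mathsf G(\Phi_z),\mathsf G(\partial_1\Phi_z),\dots,\mathsf G(\partial_d\Phi_z)$. Let the *transcript* consist of all these numbers and the sampler's internal randomness. It determines the output.

Apply Gram–Schmidt to the measured functions in the order in which they are chosen. This gives orthonormal functions $e_1,e_2,\dots$, and each $\mathsf G(e_t)$ is standard normal given the past. Given the transcript, $\mathsf G(h)$ is Gaussian with mean $\langle h,\mathfrak m\rangle$ for every $h\in L^2(\Omega)$, where
$$\mathfrak m=\sum_t\mathsf G(e_t)e_t.$$
The function $\mathfrak m$ vanishes outside the union of the sets $\Omega_z$ over the queried points. Moreover, $\mathbb E\|\mathfrak m\|^2\le10q(d+1)$. So with probability at least $0.9$,
$$\|\mathfrak m\|^2\le100q(d+1).\tag{15}$$

**An unexplored block.** Fix a transcript that satisfies (15) and whose output satisfies (13). Each query is within distance $s$ of at most $1+(2C_1s/\varrho)^2\le C\log^4d$ of the points $y_j$. For small $c_2$, some $y_j$ is therefore at distance at least $s$ from every query.

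For this $j$, the variable $\langle\nabla g(y_j),D_j\rangle=\alpha\langle\nabla f(y_j),D_j\rangle$ is conditionally Gaussian. By item 3 of Lemma 5, its mean has absolute value at most
$$\alpha\|D_j\|\,\|\mathfrak m\|\,\sqrt{10q}\;C(k/s)2^{-k/2}\le Csq\sqrt d\;2^{-k/2}\le Cd^{3/2}2^{-k/2}\le1.$$
It is thus smaller than $-1$ with conditional probability at most $1/2$.

The output passes with probability at most $0.1+0.5=0.6$, which is a contradiction. Hence $Q_\epsilon\ge c_2M/\log^4d$, and (12) completes the proof. $\square$
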